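\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dm}{D_{\min}}
\allowdisplaybreaks

\begin{document}
\title{On the Capacity-Distortion Tradeoff of ``Beam-Pointing'' Channels with Delayed Feedback: The Binary Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A millimeter-wave (mmWave) base station can search for a user with the same beams that carry data. The binary beam-pointing (BBP) channel models this process by noiseless binary outputs, a peak cost constraint, and one uniformly distributed direction that is known to the receiver and fixed over blocks of $L$ slots. Li and Caire showed that capacity and minimum distortion are attained together when the feedback is delayed by one slot. We determine how much of this result survives a delay of $d$ slots. For every number of directions, block length and peak cost, minimum distortion is compatible with a fraction $\rho_d=(2-2^{1-d})/d$ of capacity. For every $d$, no larger constant is valid. Thus the guarantee is $1$ at unit delay, falls to $3/4$ at delay two, and decays as $2/d$. For $L\ge d\ge2$, the worst-case relative loss is of order $d/L$. As the number of directions tends to infinity, communicating at capacity preserves a fraction $2^{1-d}$ of the optimal detection probability, and this constant is also sharp. Finally, no guarantee that holds for all delays improves on time sharing.
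\end{abstract}

\section{Introduction}
Links in the mmWave bands depend on narrow beams \cite{Heath}, so the base station (BS) must first learn the angle-of-departure (AoD) of its user. Interactive methods for this \emph{beam acquisition} (BA) step have been widely studied (see, e.g., \cite{Chiu,Hussain}). In joint communication and sensing (JCAS), the BS learns the AoD from the echoes of its data signal. The limits of JCAS are described by a capacity-distortion function, which for memoryless channels is found by treating the estimation error as an input cost \cite{Zhang,Ahmadipour}.

Li and Caire introduced the BBP channel as a model of BA with \emph{in-block memory} (iBM) \cite{Kramer}. For unit-delayed feedback they found its capacity \cite{LC22} and showed that, under a peak cost constraint, a capacity-achieving strategy also minimizes the distortion \cite{LC23} (see also \cite{LCIT}). Later works consider secrecy \cite{Secrecy} and Gaussian outputs \cite{Gaussian}.

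Propagation and processing can hold an echo back for several slots. For sensing alone, Khalili \emph{et al.} \cite{Khalili} found optimal contiguous beams under feedback delay, and delayed answers have also been studied in comparison search \cite{Ambainis}. When no echo arrives within the block, error-free sensing becomes the problem of separating systems with sets of bounded size \cite{Katona,Ahlswede}. No message is sent during the search in these works. To our knowledge, the effect of delay on the capacity-distortion tradeoff of the BBP channel has not been determined.

\paragraph*{Contribution}
We keep the model of \cite{LC23}, with $M$ directions, block length $L$ and peak cost $B$, and change only the feedback delay to $d$. Let $C$ be the capacity and $C(\Dm)$ the largest rate at minimum distortion, both for delay $d$. Our main result (Theorems~\ref{thm:lower} and~\ref{thm:tight}) is that, for every $d\ge1$,
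\begin{equation}
\inf_{M,L,B}\frac{C(\Dm)}{C}=\rho_d\triangleq\frac{2-2^{1-d}}{d}. \label{eq:main}
\end{equation}
The first values are $1,\frac34,\frac7{12},\frac{15}{32}$. The case $d=1$ is the simultaneous optimality shown in \cite{LC23}. For fixed $L\ge d$, the worst relative loss lies between $(d-1)/(2L)$ and $8d/L$.

Theorem~\ref{thm:corner} treats the other end of the tradeoff as $M\to\infty$, where the sharp constant is $2^{1-d}$. It also shows that simultaneous optimality fails for all $d,L,B\ge2$ once $M$ is large. Theorem~\ref{thm:curve} gives the whole limiting curve for a family with $d=L\to\infty$.

The loss has a simple cause. To distinguish directions that were first probed together, the BS may have to probe some of them again before the echo returns. It pays for these probes even if the user is elsewhere, and so it explores fewer new directions. The main work is to bound this effect sharply for all finite parameters, without a formula for either $C$ or $\Dm$.

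\paragraph*{Notations}
We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$. The prefix $y^j=(y_1,\dots,y_j)$ is empty for $j\le0$, and an empty prefix counts as all-zero. Logarithms are to base two, and $h$ is the binary entropy function.

\section{System Model}
Let $M,L,B,d$ be positive integers. Transmission takes place over $\ell$ blocks of $L$ slots. The state $S_i$ of block $i$ is uniform on $[M]$, independent across blocks, and known only to the receiver. In slot $j$ of block $i$, the BS selects a set $X_{i,j}\subseteq[M]$ with $|X_{i,j}|\le B$. The output $Y_{i,j}$ is $1$ if $S_i\in X_{i,j}$ and $0$ otherwise. Each input may depend on the message and on the outputs produced at least $d$ slots earlier.

The BS forms its estimates $\hat S_i$ from all inputs and outputs, so the delay restricts only the choice of beams. As in \cite{LC23}, the distortion is the Hamming distance between one-hot vectors. It equals $2$ if $\hat S_i\ne S_i$ and $0$ otherwise.

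\begin{definition}
$C(D)$ is the supremum of the rates, in bits per slot, achievable as $\ell\to\infty$ with vanishing decoding error probability and limiting expected per-block distortion at most $D$. The least feasible distortion is $\Dm$, and $C=C(2)$. We call $1-D/2$ the \emph{detection probability}.
\end{definition}

We describe a strategy for one block by a binary $M\times L$ array $f$, whose row $f(s)$ is the output sequence under state $s$. This is a compact form of the code trees of \cite{Kramer}, and a similar description is used in \cite{Khalili}. Let $N(f)$ be the number of distinct rows.

\emph{Cohort $k$} consists of the rows whose first one is in column $k$. Let $c_k$ be its size, and let $T_j=\sum_{k\le j}c_k$, with $T_j=0$ for $j\le0$. At column $j$, a row is
\begin{itemize}
\item \emph{released} if it lies in a cohort $k\le j-d$;
\item \emph{pending} if it lies in a cohort $k$ with $j-d<k<j$;
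\item \emph{fresh} otherwise. There are $r_j=M-T_{j-1}$ fresh rows.
\end{itemize}
Fresh and pending rows are called \emph{active}. For $j-d<k<j$, let $a_{k,j}$ be the number of ones of cohort $k$ in column $j$. Set $a_{k,j}=0$ for all other indices, and $a_j=\sum_ka_{k,j}$.

\begin{definition}
The \emph{load} of column $j$ is its number of ones in active rows, namely $c_j+a_j$. An array is \emph{admissible} if every load is at most $B$. Let $N^\star$ be the maximum of $N(f)$ over admissible arrays.
\end{definition}

\begin{lemma}\label{lem:array}
We have $\Dm=2(1-N^\star/M)$ and, for $D\ge\Dm$,
\begin{equation}
C(D)=\frac1L\max_{F:\ \E N(F)\ge M(1-D/2)}H(Y^L|S), \label{eq:CD}
\end{equation}
where $F$ is a random admissible array, $S$ is uniform on $[M]$ and independent of $F$, and $Y^L=F(S)$.
\end{lemma}
\begin{IEEEproof}
All states whose rows are active at column $j$ have produced the same feedback by slot $j$, so they face the same input. Hence the array of any strategy is admissible. Conversely, given an admissible $f$, respond to the feedback $y^{j-d}$ with the input
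\[
\{s: f(s)^{j-d}=y^{j-d},\ f(s)_j=1\}.
\]
If $y^{j-d}$ is all-zero, the size of this set is the load of column $j$. Otherwise the set lies within one cohort $k$, and $c_k\le B$. So $f$ is realized by a valid strategy.

Given $f$ and $Y^L$, the state is uniform on the rows equal to $Y^L$. The best estimate is therefore correct with probability $N(f)/M$. Consider the memoryless channel with input $f$, output $(S,Y^L)$ and cost $2(1-N(f)/M)$. Its capacity under an average cost constraint is the maximum mutual information under that constraint \cite[Ch.~3]{EGK}. Since $I(F;S,Y^L)=H(Y^L|S)$, the rate \eqref{eq:CD} is achievable.

In any code, the message, any encoder randomness, and the outputs of earlier blocks determine an array $F_i$ for block $i$, independent of $S_i$. By Fano's inequality, the rate $R$ satisfies $\ell LR\le\sum_iH(Y_i^L|S_i)+o(\ell)$. Given the message, the encoder randomness and all outputs, $S_i$ is uniform on the rows of $F_i$ equal to $Y_i^L$. Thus $\Pr(\hat S_i=S_i)\le\E N(F_i)/M$. The converse follows by averaging the laws of the $F_i$, since $H(Y^L|S)$ is concave and continuous on the compact set of laws of $F$.
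\end{IEEEproof}

\section{Main Results}
We first bound the capacity from above. We then select an array of minimum distortion, randomize it without increasing the distortion, and compare the resulting rate with the bound. The last two subsections give matching examples.

Write $\rho=\rho_d$. It is the mean of $1,\frac12,\dots,2^{1-d}$, and
\begin{equation}
\rho\le\tfrac12+2^{-d},\qquad (d+2)\rho\le3. \label{eq:rho}
\end{equation}
The first inequality holds because the mean of a convex sequence is at most the mean of its endpoints. The second is checked directly for $d\le3$ and follows from $\rho<2/d$ for $d\ge4$.

\subsection{Capacity Upper Bound}
Define $g(x)=x\,h(1/x)-2$ for $x\ge2$ and $g(x)=0$ for $x\le2$. The function $g$ is continuous and nondecreasing. On $[2,\infty)$ it is concave, with $g'(x)=\log\frac{x}{x-1}\le1$. For all integers $j$, let
\begin{align*}
g_j&=g\big(M/B-[j-1]^+\big),\\
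u_j&=\min\{M,([j-d]^++2)B\}.
\end{align*}
The sequence $g_j$ is nonincreasing. For $j\ge1$, we have $g_j>0$ if and only if $M>(j+1)B$.

\begin{lemma}\label{lem:upper}
$MLC\le U\triangleq\sum_{j=1}^L(u_j+Bg_{j-d+1})$. Each summand lies between $Bg_1$ and $M$.
\end{lemma}
\begin{IEEEproof}
For $t\ge0$, put
\[
\Phi(t)=\min\{M,t+2B\}+Bg\big((M-t)/B\big).
\]
Since $g'\le1$, the function $\Phi$ is nondecreasing. It equals $M$ for $t\ge M-2B$, and $\Phi(0)\ge Bg_1$.

Let $E_j$ indicate that $Y^{j-d}$ is all-zero. By admissibility, $t\triangleq M\Pr(E_j=0)\le[j-d]^+B$ and $\Pr(E_j=1,Y_j=1)\le B/M$. If $M-t\ge2B$, then
\[
MH(Y_j|E_j)\le t+(M-t)\,h\Big(\frac{B}{M-t}\Big)=\Phi(t).
\]
Otherwise $MH(Y_j|E_j)\le M=\Phi(t)$. In both cases $\Phi(t)\le\Phi([j-d]^+B)=u_j+Bg_{j-d+1}$. Finally, $H(Y^L|S)\le\sum_jH(Y_j|E_j)$.
\end{IEEEproof}

\subsection{Estimation Strategy}
A \emph{$j$-class} is a maximal set of rows that agree outside column $j$. It is \emph{split} if both symbols occur in its column $j$. A $j$-class either consists of rows fresh at $j$ or lies within one cohort $k<j$. Note that $N(f)$ is the number of $j$-classes plus the number of split ones. Hence a change in column $j$ that keeps all split classes split does not decrease $N$.

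\begin{lemma}\label{lem:structure}
There is an admissible $f$ with $N(f)=N^\star$ such that, for all $j,k\in[L]$,
\begin{subequations}
\begin{align}
c_j&=\min\{B-a_j,\lfloor r_j/2\rfloor\}, \label{eq:full}\\
a_{k,j}&\le\tfrac12\min\{c_k,2^{L-k}\}, \label{eq:half}\\
a_{k,j}&=0\quad\text{if }2^{L-k-d+1}\ge B. \label{eq:early}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
Call an array \emph{balanced} if $c_j\le r_j/2$ for all $j$. Suppose that an admissible array has $c_j>r_j/2$, and complement column $j$ on the fresh rows. This applies a bijection to the row values, so $N$ is unchanged. Earlier columns are unchanged, and the load of column $j$ falls. For $j<i<j+d$, the active rows and the load of column $i$ are unchanged. For $i\ge j+d$, every active row now belongs to the former cohort $j$, which has at most $B$ rows. So the array remains admissible. Applying this step from left to right makes it balanced.

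Among balanced admissible arrays with $N=N^\star$, choose $f$ to maximize $(c_1,\dots,c_L)$ lexicographically and, subject to this, to minimize $\sum_ja_j$.

Suppose that $c_j$ is smaller than the right side of \eqref{eq:full}. Then some fresh $j$-class has more zeros than ones in column $j$. Change one of these zeros to a one. If the class was split, it stays split. The load of column $j$ remains at most $B$. No other load increases, since the changed row is released no later than before. Columns $1,\dots,j$ still satisfy the balance condition, and balancing the later columns gives a lexicographically larger array. This contradiction proves \eqref{eq:full}.

Let $j-d<k<j$. Within cohort $k$, we may erase ones from column $j$ until each split $j$-class has exactly one and every other class has none. This preserves $N$, admissibility and all cohort sizes. By minimality, $f$ already has this form. The cohort has at most $c_k/2$ split classes and at most $2^{L-k-1}$ classes in all, which gives \eqref{eq:half}.

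Finally, let $2^{L-k-d+1}\ge B$. We may give the $c_k\le B$ rows of cohort $k$ zeros in columns $k+1,\dots,k+d-1$ and distinct suffixes in the remaining columns. This preserves admissibility and the cohort sizes, and does not decrease $N$. Minimality gives \eqref{eq:early}.
\end{IEEEproof}

The next lemma, where the constant $\rho$ arises, shows that this array explores new directions quickly enough.

\begin{lemma}\label{lem:growth}
The array of Lemma~\ref{lem:structure} has $\sum_ia_i\le2dB$. If $j\in[L]$ and $r_j\ge2B$, then $c_i+a_i=B$ for all $i\le j$, and
\begin{equation}
T_j\ge\rho jB,\qquad T_j\ge(j-2d)B. \label{eq:growth}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The identity $c_i+a_i=B$ follows from \eqref{eq:full} and $r_i\ge r_j$. If $d=1$, all $a_i$ vanish and the lemma follows. Let $d\ge2$. By \eqref{eq:half},
\begin{equation}
a_i\le\sum_{k=i-d+1}^{i-1}2^{L-k-1}=2^{L-i}(2^{d-1}-1). \label{eq:ai}
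\end{equation}
If $i_0$ is the first index with $a_{i_0}>0$, then $2^{L-i_0-d+2}<B$ by \eqref{eq:early}. Hence $a_{i_0+t}\le B\min\{1,2^{2d-3-t}\}$ for $t\ge0$. These bounds sum to at most $(2d-1)B$, which proves the first claim and the second inequality in \eqref{eq:growth}.

We prove $T_j\ge\rho jB$ by induction on $j$, starting from $T_0=0$.

\emph{Case 1: $2^{L-j+d}<B$.} By \eqref{eq:ai}, $a_j\le(\frac12-2^{-d})B$. So $c_j\ge\rho B$ by \eqref{eq:rho}, and we add this to the bound on $T_{j-1}$.

\emph{Case 2: $2^{L-j+d}\ge B$.} By \eqref{eq:early}, $a_{k,i}=0$ for all $k\le j-2d+1$. Give column $i$ the weight
\[
\lambda_i=\begin{cases}\rho,&i\le j-d,\\ 2^{i-j},&j-d<i\le j,\\ 0,&i>j.\end{cases}
\]
Then $\sum_{i=1}^j\lambda_i\ge\rho j$. Indeed, equality holds for $j\ge d$, and for $j<d$ the weights are the $j$ largest of $d$ numbers with mean $\rho$. Therefore
\[
\rho jB\le\sum_{i=1}^j\lambda_i(c_i+a_i)=\sum_{k=1}^j\Big(\lambda_kc_k+\sum_i\lambda_ia_{k,i}\Big).
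\]
It suffices to show that the $k$-th term on the right is at most $c_k$. For $k\le j-2d+1$, it equals $\rho c_k$. For the other $k$, by \eqref{eq:half}, it is at most $\Lambda_kc_k/2$, where
\[
\Lambda_k=2\lambda_k+\sum_{i=k+1}^{k+d-1}\lambda_i .
\]
If $k>j-d$, then $\Lambda_k=2^{k+1-j}+(2-2^{k+1-j})=2$. Otherwise $k=j-2d+1+q$ with $1\le q\le d-1$. Using $d\rho+2^{1-d}=2$,
\[
\Lambda_k=(d+1-q)\rho+\sum_{s=1}^q2^{s-d}=2+\sum_{s=2}^q(2^{s-d}-\rho).
\]
The last sum is convex in $q$ and vanishes at $q=1$. Since $\sum_{s=1}^d(2^{s-d}-\rho)=0$, its value at $q=d-1$ is $2\rho-1-2^{1-d}$, which is nonpositive by \eqref{eq:rho}. Thus $\Lambda_k\le2$.
\end{IEEEproof}

\subsection{Transmission Strategy}
We now randomize $f$ so that it carries data. The random ordering of directions and the successive halving follow the unit-delay strategy of \cite{LC22,LC23}. The additional step is a redrawing of each column that respects the budget shared by fresh and pending rows. In this subsection and the next, $c_j,a_j,r_j,T_j$ refer to the array $f$ of Lemma~\ref{lem:structure}. Put
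\[
v_j=\min\{M,T_{j-d}+2B\}.
\]
The indices $j\in[L]$ with $M-T_{j-d}>2B$ form an initial segment $\{1,\dots,J\}$, where possibly $J=0$.

\begin{lemma}\label{lem:random}
$ML\,C(\Dm)\ge V\triangleq\sum_{j=1}^L(v_j+c_jg_j)$.
\end{lemma}
\begin{IEEEproof}
Permute the rows of $f$ uniformly at random, and then modify the columns from left to right in two phases. We show that the result $F$ is always admissible with $N(F)=N^\star$, and that
\begin{equation}
MH(Y_j|Y^{j-1},S)\ge v_j+c_jg_j. \label{eq:slot}
\end{equation}
The lemma then follows from \eqref{eq:CD} and the chain rule.

\emph{Phase 1: $j\le J$.} We redraw column $j$ on the rows that are not fresh. This moves no first one, so the cohorts and the other loads are unchanged. Let $w_j$ be the number of pending rows. We claim that
\begin{equation}
a_j\le B-c_j\le w_j/2. \label{eq:room}
\end{equation}
The left inequality is admissibility. For the right one, use \eqref{eq:full}. Either $B-c_j=a_j\le w_j/2$ by \eqref{eq:half}, or $c_j\ge(r_j-1)/2$. In the latter case the claim follows from $r_j+w_j=M-T_{j-d}\ge2B+1$.

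Let $G$ be the current array, whose column $j$ is still unmodified. For each pending $j$-class $Q$ of $G$, let $l_Q=1$ if $Q$ is split and $l_Q=0$ otherwise. Then $l_Q\le|Q|/2$ and $\sum_Ql_Q\le a_j$. By \eqref{eq:room}, we can choose reals $x_Q\in[l_Q,|Q|/2]$ with sum $B-c_j$. For each released $j$-class, put $x_Q=|Q|/2$.

We round these numbers by systematic sampling \cite{Madow}. List the classes with the pending ones first, let $z_m$ be the sum of the first $m$ values $x_Q$, and draw $\theta$ uniformly from $[0,1)$. Assign to the $m$-th class the integer
\[
\xi_Q=\lfloor\theta+z_m\rfloor-\lfloor\theta+z_{m-1}\rfloor .
\]
Then $\xi_Q\in\{\lfloor x_Q\rfloor,\lceil x_Q\rceil\}$ has mean $x_Q$, and the pending values always sum to $B-c_j$. In column $j$, put ones on a uniformly random $\xi_Q$-subset of $Q$ and zeros on the rest of $Q$. The load becomes $B$. A split class stays split, since for it $1\le\xi_Q\le\lceil|Q|/2\rceil\le|Q|-1$. So $N$ does not decrease.

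We split $MH(Y_j|Y^{j-1},S)$ according to whether $Y^{j-1}$ is all-zero. Because of the random permutation, the all-zero prefix contributes $r_jh(c_j/r_j)$. If $c_j>0$, then $r_j/c_j\ge2$ and $r_j/c_j\ge r_j/B\ge M/B-j+1$. So this contribution is at least $c_j(2+g_j)$, which also holds for $c_j=0$.

For the other prefixes we condition further on $G$, which together with $S$ determines $Y^{j-1}$. Given $G$, a row of $Q$ receives a one with probability $x_Q/|Q|\le\frac12$. As $h(t)\ge2t$ on $[0,\frac12]$, these prefixes contribute at least
\[
\sum_Q2x_Q=2(B-c_j)+T_{j-d}.
\]
Adding the two contributions gives \eqref{eq:slot}.

\emph{Phase 2: $j>J$.} Let $A$ be the set of rows active at column $J+1$. Then $|A|\le2B$, and $A$ contains every row that is active later, however the remaining columns are filled. Discard these columns and rebuild them in order, as follows.

To build column $j$, group the rows by their first $j-1$ entries. The set $A$ is a union of groups. Divide each group into two parts whose sizes differ by at most one, and label the parts $0$ and $1$. For the odd groups in $A$, alternate the label of the larger part. Then complement the whole column with probability $\frac12$, independently of everything else.

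The column has at most $\lceil|A|/2\rceil\le B$ ones in $A$, so $F$ is admissible. A group of $m$ rows that agree in the first $J$ columns ends with $\min\{m,2^{L-J}\}$ distinct rows. This is the largest possible number, so $N$ does not decrease. The random complement gives $H(Y_j|Y^{j-1},S)=1$. Since $M\le T_{j-d}+2B\le(j+1)B$, we have $v_j=M$ and $g_j=0$, and \eqref{eq:slot} holds.
\end{IEEEproof}

\subsection{Rate at Minimum Distortion}
\begin{theorem}\label{thm:lower}
For all positive integers $M,L,B,d$,
\[
C(\Dm)\ge\max\Big\{\rho_d,\ 1-\frac{8d}{L}\Big\}\,C .
\]
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:upper} and~\ref{lem:random}, it suffices to compare $V$ with $U$. We use Lemma~\ref{lem:growth} at two kinds of indices. It applies at $j-d$ when $d<j\le J$, since $r_{j-d}\ge M-T_{j-d}>2B$. It applies at $j\in[L]$ when $g_j>0$, since then $r_j\ge M-(j-1)B>2B$. Also, for $m\ge1$, telescoping gives
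\begin{align}
\sum_{j=1}^m(g_{j-d+1}-g_j)&=\sum_{i=0}^{d-2}(g_1-g_{m-i})\notag\\
&\le(d-1)(g_1-g_m). \label{eq:tele}
\end{align}

We first show that $V\ge\rho U$. For $j>J$, the summand of $V$ is $M$ and that of $U$ is at most $M$. So we may assume $J\ge1$ and consider only $j\le J$. For these indices, \eqref{eq:growth} gives
\[
v_j-\rho u_j\ge T_{j-d}+2B-\rho([j-d]^++2)B\ge2(1-\rho)B .
\]
Summation by parts gives
\[
\sum_{j\le J}c_jg_j=\sum_{j<J}T_j(g_j-g_{j+1})+T_Jg_J\ge\rho B\sum_{j\le J}g_j ,
\]
because the coefficient of $T_j$ is nonnegative and vanishes unless $g_j>0$. Together with \eqref{eq:tele},
\[
V-\rho U\ge2(1-\rho)BJ-\rho B(d-1)(g_1-g_J).
\]
The function $g$ vanishes up to $2$ and is increasing and concave afterwards. Its increment over an interval of length $J-1$ is thus at most $g(J+1)$. Moreover, $g(2)=0$, $g(3)\le1$, and $g'\le\log\frac32<\frac23$ on $[3,\infty)$. So $g_1-g_J\le g(J+1)\le2J/3$, and by \eqref{eq:rho},
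\[
V-\rho U\ge\tfrac23BJ\big(3-(d+2)\rho\big)\ge0 .
\]

For the second bound we may assume $L\ge8d$. The second inequality in \eqref{eq:growth} gives $v_j\ge u_{j-2d}$ for $j\le J$, and this is trivial for $j>J$. Hence $\sum_j(u_j-v_j)\le2d\,u_L$. Since $B-c_j=a_j$ whenever $g_j>0$, Lemma~\ref{lem:growth} and \eqref{eq:tele} give
\[
\sum_{j=1}^L(Bg_{j-d+1}-c_jg_j)\le(d-1)Bg_1+2dBg_1 .
\]
Now $u_j\ge\frac{j-d}{L-d}u_L$ for $d\le j\le L$, so $U\ge(L-d)u_L/2$. Also $U\ge LBg_1$ by Lemma~\ref{lem:upper}. Therefore
\[
\frac{U-V}{U}\le\frac{4d}{L-d}+\frac{3d}{L}\le\frac{8d}{L},
\]
as required.
\end{IEEEproof}

\begin{remark}
For $d=1$ the proof gives $C(\Dm)=C=U/(ML)$, which recovers the capacity of \cite{LC22} and the simultaneous optimality of \cite{LC23}. All sets in the construction have integer size, so no divisibility condition on $M$ or $B$ is needed.
\end{remark}

\subsection{Tightness for Many Directions}
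In this subsection, $d,L,B$ are fixed and $M\to\infty$. For a random admissible array, let $t=\E T_L\le LB$ be the expected number of nonzero rows. Then $0\le MH(Y^L)-Mh(t/M)\le tL$, and so
\begin{equation}
MH(Y^L|S)\le MH(Y^L)=t\log M+O(1), \label{eq:asym}
\end{equation}
where the $O(1)$ term is bounded in terms of $L$ and $B$ only. A uniformly random row permutation preserves $N$ and $T_L$ and turns the inequality into an equality. The value $T_L=LB$ is attained by taking $B$ copies of each word of weight one and filling up with zero rows. Hence
\begin{equation}
MLC=LB\log M+O(1). \label{eq:Casym}
\end{equation}

\begin{theorem}\label{thm:tight}
For $L\ge d$ and $B=2^{L-1}$,
\[
\lim_{M\to\infty}\frac{C(\Dm)}{C}=1-\frac1L\sum_{i=1}^{d-1}\big(1-2^{i-L}\big).
\]
The limit is at most $1-(d-1)/(2L)$, and it equals $\rho_d$ when $L=d$. In particular, \eqref{eq:main} holds.
\end{theorem}
\begin{IEEEproof}
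Let $f_0$ list every nonzero word of length $L$ once, with all other rows zero. Each column has exactly $B$ ones, so $f_0$ is admissible and $N^\star=2^L$. At minimum distortion, $F$ must therefore contain every word with probability one. This forces $a_{k,k+i}\ge2^{L-k-1}$ for $1\le i\le d-1$ and $1\le k\le L-i$. Thus
\[
\sum_ja_j\ge\sum_{i=1}^{d-1}\sum_{k=1}^{L-i}2^{L-k-1}=B\sum_{i=1}^{d-1}(1-2^{i-L})\triangleq\Delta .
\]
Summing the load constraints gives $T_L\le LB-\Delta$. Equality is attained from $f_0$ by replacing zero rows with words of weight one until every load is $B$. For $M>LB$, a zero row remains, so $N$ is unchanged. By \eqref{eq:asym},
\[
ML\,C(\Dm)=(LB-\Delta)\log M+O(1),
\]
and dividing by \eqref{eq:Casym} gives the limit. Each term $1-2^{i-L}$ is at least $\frac12$. For $L=d$ the terms sum to $d-2+2^{1-d}$, so the limit is $\rho_d$. With Theorem~\ref{thm:lower}, this proves \eqref{eq:main}.
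\end{IEEEproof}

\begin{example}
Let $d=L$, $B=2^{L-1}$ and $M\ge2^L$. Independent uniformly random columns of weight $B$ meet Lemma~\ref{lem:upper}, so $C=h(B/M)$. Up to row order, $f_0$ is the only array of minimum distortion. Hence $L\,C(\Dm)=h(q)+q\log(2^L-1)$ with $q=(2^L-1)/M$. For $L=6$ and $M=1024$, we get $C\approx0.201$ and $C(\Dm)\approx0.117$, a loss of about $42\%$.
\end{example}

We turn to the other end of the tradeoff. Let $N_{\rm cap}$ be the maximum of $\E N(F)$ over the laws with $H(Y^L|S)=LC$. By Lemma~\ref{lem:array}, $N_{\rm cap}/N^\star$ is the fraction of the optimal detection probability that can be kept at rate $C$. For $M>LB$, the number $N^\star$ does not depend on $M$, since an admissible array has at most $LB$ nonzero rows.

\begin{theorem}\label{thm:corner}
For fixed $d,L,B$,
\[
\lim_{M\to\infty}N_{\rm cap}=N_0\triangleq1+\sum_{k=1}^L\min\big\{B,2^{[L-k-d+1]^+}\big\}.
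\]
Consequently,
\[
\inf_{L,B}\ \lim_{M\to\infty}\frac{N_{\rm cap}}{N^\star}=2^{1-d}.
\]
If $d,L,B\ge2$, then $C(\Dm)<C$ for all sufficiently large $M$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:asym} and \eqref{eq:Casym}, every capacity-achieving law has $\Pr(T_L<LB)=O(1/\log M)$. If $T_L=LB$, then all $c_k$ equal $B$ and all $a_j$ vanish. The rows of cohort $k$ then differ only in columns $k+d,\dots,L$, so $N\le N_0$. Since always $N\le2^L$, we get $\limsup N_{\rm cap}\le N_0$.

Conversely, take a capacity-achieving law. In each cohort $k\le L-d$, replace the suffixes in columns $k+d,\dots,L$ so that as many as possible are distinct. Then add to them, modulo two, a common independent uniform word. Only released entries change, so the array stays admissible. Let $Y'$ be $Y^L$ with everything beyond $d-1$ places after its first one removed. The law of $(S,Y')$ is unchanged, and the removed part is now uniform given $(S,Y')$. So the new law still achieves capacity. For $M>LB$, it has $N=N_0$ whenever $T_L=LB$. This proves the limit.

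Counting by cohorts gives
\[
N^\star\le1+\sum_{k=1}^L\min\{B,2^{L-k}\}\le2^{d-1}N_0 .
\]
For $L\ge d$ and $B=2^{L-1}$, we have $N^\star=2^L$ and $N_0=2^{L-d+1}+d-1$. Letting $L\to\infty$ gives the infimum.

Finally, let $d,L,B\ge2$. List once each the $N_0$ distinct rows of an array with $T_L=LB$ and $N=N_0$, and fill up with zero rows. The last two columns have load one, so the new word $0\cdots011$ can replace a spare zero row. Hence $N^\star>N_0$, and $N_{\rm cap}<N^\star$ for large $M$.
\end{IEEEproof}

\subsection{The Tradeoff for Long Delays}
In the limit above, both the rate and the detection probability tend to zero. The next family has a tradeoff in which both are of constant order.

\begin{theorem}\label{thm:curve}
Fix $0<\beta<\frac12$ and $0\le p\le2\beta$. Let $d=L$, $B=2^{L-1}$ and $M=\lfloor B/\beta\rfloor$. Then $N^\star/M\to2\beta$ as $L\to\infty$, and
\[
\lim_{L\to\infty}C\big(2(1-p)\big)=p+(1-p)\,h\Big(\frac{\beta-p/2}{1-p}\Big).
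\]
\end{theorem}
\begin{IEEEproof}
For $d=L$, an array is admissible exactly when each column has at most $B$ ones. As before, $N^\star=2^L$.

For achievability, let $m=2\lceil pM/2\rceil\le2^L$. Fill $m$ rows with distinct words that form complementary pairs, and add a common uniform word to them modulo two. Each column has $m/2$ ones in these rows. Independently for each column, put $B-m/2$ ones uniformly at random in the other rows. Then $N\ge pM$ and
\[
\frac{H(Y^L|S)}{L}=\frac mM+\Big(1-\frac mM\Big)h\Big(\frac{B-m/2}{M-m}\Big),
\]
which has the stated limit.

For the converse, call a word \emph{heavy} if its weight is at least $L/2-L^{2/3}$. By Chebyshev's inequality, only $o(2^L)=o(M)$ words are not heavy. So $\E N(F)\ge pM$ implies that $Y^L$ is heavy with probability at least $p'$, for some $p'\in[0,p]$ with $p'=p-o(1)$. Using auxiliary randomness, choose an event $E$ of probability exactly $p'$ on which $Y^L$ is heavy. The expected weight of $Y^L$ is at most $LB/M$. Hence its expected fraction of ones given $E^c$ is at most
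\[
\eta=\frac{\beta-p/2}{1-p}+o(1),
\]
which is below $\frac12$ for large $L$. By subadditivity of entropy and concavity of $h$,
\[
H(Y^L)\le1+p'L+(1-p')L\,h(\eta).
\]
Dividing by $L$ completes the proof.
\end{IEEEproof}

\begin{remark}
For all parameters and all $\alpha\in[0,1]$, time sharing achieves the rate $(1-\alpha)C$ with detection probability at least $\alpha N^\star/M$. In Theorem~\ref{thm:curve}, take $p=2\alpha\beta\le\alpha N^\star/M$. The ratio of the limiting rate to the limiting capacity $h(\beta)$ tends to $1-\alpha$ as $\beta\to0$. So the factor $1-\alpha$ cannot be improved, for any $\alpha$, in a guarantee that holds for all $M,L,B,d$.
\end{remark}

\section{Conclusion}
For the peak-constrained BBP channel, capacity and minimum distortion are compatible for all parameters only when the feedback delay is one slot. With delay $d$, the largest fraction of capacity that can always be kept at minimum distortion is exactly $(2-2^{1-d})/d$. For $d\ge2$, the worst-case relative loss is small precisely when the block is long compared with the delay. We have not obtained a closed form for $C(D)$ at general finite parameters. Whether the constant $2^{1-d}$ of Theorem~\ref{thm:corner} is also valid for every finite $M$ remains open.

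\end{document}
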